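# A Short Convergence Proof for dlADMM via Residual Resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dlADMM algorithm trains a neural network by sweeping backward and then forward through its layers. Wang, Li and Zhao showed that, for a large penalty parameter, its limit points are critical and its smallest squared step decays as $o(1/k)$. Their proof needs 1) a descent estimate that absorbs the dual update, 2) a lower bound on the augmented Lagrangian, and 3) a subgradient bound with nine cases. We give a proof that needs none of these. Each intercept update resets the residual of its layer to zero, so the algorithm splits into a descent method for the network and a proximal iteration for the output. The argument uses only elementary convexity and proves a stronger theorem for the same problem. The penalty can be any positive number, the loss need not be differentiable, and every limit point is a global minimizer.

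## 1 Introduction

The Alternating Direction Method of Multipliers (ADMM) can train a neural network by treating the output of each layer as a variable and updating one block at a time. The dlADMM algorithm [1], [2] is a method of this kind. Its main guarantee [1, Theorems 2 and 3] assumes that the hidden subproblems have continuous solution formulas, that the objective is coercive on the feasible set, that the loss has an $H$-Lipschitz gradient, and that the penalty satisfies $\rho>2H$. It concludes that, from any starting point, the iterates have a limit point, every limit point is critical, and the smallest squared step is $o(1/k)$.

The known proof tracks the augmented Lagrangian, which creates three difficulties. **1. The dual update increases it.** The increase must be offset by primal descent, and this is the origin of the threshold on $\rho$. **2. It is not bounded below.** A bound along the iterates must be derived from the smoothness of the loss. **3. Its subgradient involves every layer.** Bounding the subgradient takes a separate calculation for each of nine kinds of variable.

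We avoid all three by one observation: an intercept update makes the residual of its layer exactly zero. Our contributions are these:

- We show that the output and dual updates lie between two such resets, so the rest of the network never sees them. Each of the two resulting parts has a short descent proof, valid for every $\rho>0$.
- We show that a limit point minimizes each term of the objective separately. Criticality follows without a subgradient bound or a nonsmooth chain rule.
- We obtain the full guarantee of [1] under weaker assumptions, which admit all locally Lipschitz activations.

Section 2 reviews earlier work and Section 3 states the algorithm. Section 4 gives the convergence analysis, Section 5 discusses its scope, and Section 6 concludes.

## 2 Related Work

**Alternating minimization for deep learning:** Taylor et al. [3] trained networks by an ADMM with a multiplier on the last layer only. The dlADMM algorithm and its convergence theorem first appeared in [2] and were extended in [1]. The parallel variant [4] follows the same proof scheme, and the accelerated variant [5] retains the coercivity and smoothness assumptions. Zeng et al. [6] analyzed block coordinate descent for related penalized problems.

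**ADMM for nonconvex problems:** The closest general analyses are those of Hong, Luo and Razaviyayn [7] and Wang, Yin and Zeng [8] for linear constraints, Gao, Goldfarb and Curtis [9] for multiaffine constraints, and Hien and Papadimitriou [10] for nonlinear constraints. The simplest route we know is that of [7], which passes to the limit in the optimality conditions. All four control the dual update through smoothness and a large penalty. Our main proof has no such step.

**Proximal and block methods:** We use several standard ideas. These are the descent estimate for a proximal gradient step [11], the monotonicity argument behind the proximal point method [12], and the passage from summability to an $o(1/k)$ rate [13]. The first half of Lemma 1 is the usual monotonicity argument for nearest-point maps. Eliminating a quadratic block by updating it on both sides of another block is familiar from symmetric Gauss–Seidel ADMM for convex problems [14]. We are not aware of earlier work that decouples dlADMM in this way.

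## 3 The dlADMM Algorithm

### 3.1 The MLP Problem

We use the multi-layer perceptron (MLP) formulation of [1]. The input $a_0\in\mathbb R^{n_0}$ is fixed, and all norms are Euclidean or Frobenius.

| Notation | Description |
|---|---|
| $W_l\in\mathbb R^{n_l\times n_{l-1}}$, $b_l\in\mathbb R^{n_l}$ | Weights and intercept of layer $l\le L$ |
| $p_l=W_la_{l-1}+b_l$ | Affine output of layer $l$ |
| $z_l\in\mathbb R^{n_l}$ | Variable standing for $p_l$ |
| $f_l$ | Continuous activation, $l<L$ |
| $a_l\in\mathbb R^{n_l}$ | Variable standing for $f_l(z_l)$, $l<L$ |
| $R$, $\Omega_l$ | Loss and regularizers, real-valued and convex |

**Problem 1 (Relaxed MLP Training).** Given $\nu>0$, minimize
$$F=R(z_L)+\sum_{l=1}^L\Omega_l(W_l)+\frac\nu2\sum_{l<L}\big(\|z_l-p_l\|^2+\|a_l-f_l(z_l)\|^2\big)$$
over the set $G$ on which $r:=z_L-p_L$ vanishes.

With $w=(\mathbf W,\mathbf b,\mathbf z,\mathbf a,u)$, the augmented Lagrangian is $L_\rho(w)=F+\langle u,r\rangle+\frac\rho2\|r\|^2$. Define the *residuals* and their weights by
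$$e_l=z_l-p_l,\quad \nu_l=\nu\quad(l<L),\qquad e_L=z_L-p_L+u/\rho,\quad \nu_L=\rho,$$
and put
$$S=\sum_{l=1}^L\frac{\nu_l}2\|e_l\|^2+\frac\nu2\sum_{l<L}\|a_l-f_l(z_l)\|^2,\qquad E=S+\sum_{l=1}^L\Omega_l(W_l).$$
Completing the square gives
$$L_\rho=R(z_L)+E-\frac{\|u\|^2}{2\rho}.\tag{1}$$
The function $\phi$ of [1] equals $S-\|u\|^2/(2\rho)$, so $S$ and $\phi$ define the same primal updates.

### 3.2 The Updates

**Algorithm 1 (one iteration of dlADMM).** Every update uses the newest values of the other variables.

1. *Backward sweep.* Update $z_L,b_L,W_L$. Then update $a_l,z_l,b_l,W_l$ for $l=L-1,\dots,1$.
2. *Forward sweep.* Update $W_l,b_l,z_l,a_l$ for $l=1,\dots,L-1$. Then update $W_L,b_L,z_L$.
3. *Dual update.* Set $u\leftarrow u+\rho r$.

Iteration $k+1$ takes $w^k$ to $w^{k+1}$, and its backward values carry a bar, as in $\bar z_l^{k+1}$. We write $p_l^k$ and $r^k$ for the values at $w^k$. Thus $r^k=(u^k-u^{k-1})/\rho$ for $k\ge1$.

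**1. Update $b_l$.** The step is $b_l\leftarrow b_l-\nabla_{b_l}S/\nu_l=b_l+e_l$. *It resets $e_l$ to zero.*

**2. Update $z_l$.** This is an exact minimization of $L_\rho$. For $l<L$ it selects a point of $\Pi_l(p_l,a_l)$, where
$$\Pi_l(p,a)=\operatorname*{argmin}_\zeta\ \|\zeta-p\|^2+\|a-f_l(\zeta)\|^2 .$$
Since $f_l$ is continuous, $\Pi_l$ has nonempty values and a closed graph. For $l=L$, the values just after the update satisfy
$$-\rho e_L\in\partial R(z_L).\tag{2}$$

**3. Update $W_l$ or $a_l$.** Call the block $v$. Let $\Omega=\Omega_l$ if $v=W_l$, and let $\Omega=0$ if $v=a_l$. For a positive array $\theta$, write $\|d\|_\theta^2=\langle d,\theta\circ d\rangle$, where $\circ$ is the entrywise product. The new value $v^+$ minimizes $Q+\Omega$, where
$$Q(\xi)=S(v)+\langle\nabla S(v),\xi-v\rangle+\tfrac12\|\xi-v\|_\theta^2 .$$
Equivalently,
$$\theta\circ(v-v^+)-\nabla S(v)\in\partial\Omega(v^+).\tag{3}$$
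Backtracking multiplies $\theta$ by a fixed factor greater than one until
$$S(v^+)\le Q(v^+).\tag{4}$$

The first trial value of $\theta$ is unspecified in [1]. We take its entries from a fixed interval $[t_-,t_+]\subset(0,\infty)$. In the block $v$, the function $S$ is a convex quadratic whose Hessian has norm at most $\nu_l\|a_{l-1}\|^2$ or $\nu+\nu_{l+1}\|W_{l+1}\|^2$, respectively. Test (4) passes once all entries of $\theta$ reach this number. Hence *$\theta\ge t_-$, and $\theta$ is bounded along any sequence of updates on which $\mathbf W$ and $\mathbf a$ are bounded.* We use only these two facts about $\theta$. The constants $C_2$ and $C$ in [1] presuppose both.

## 4 Convergence Analysis

Section 4.1 states the assumptions, and Section 4.2 derives the convergence theorems from three properties.

As in [1], $\partial$ denotes the general subdifferential [15, Definition 8.3]. By its definition, $0\in\partial g(w^*)$ whenever $g(w)\ge g(w^*)-o(\|w-w^*\|)$. For a real-valued convex function it is the usual subdifferential, which is monotone and has a closed graph.

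### 4.1 Assumptions

**Assumption 1 (Activations).** For each $l<L$, either (i) some continuous function $h_l$ satisfies $h_l(p,a)\in\Pi_l(p,a)$ for all $(p,a)$, or (ii) $f_l$ is locally Lipschitz.

The closed-form assumption of [1] gives (i), by evaluating its formula at $W_l=0$ and $b_l=p$. Case (ii) covers ReLU, leaky ReLU, sigmoid and tanh.

**Assumption 2 (Objective Function).** $F$ is bounded below on $G$.

This follows from the coercivity assumed in [1], because $F$ is continuous and $G$ is closed. It also holds for any nonnegative loss and regularizers.

### 4.2 Key Properties

Let $s^{k+1}=\bar b_L^{k+1}-b_L^k$. Let $N_k$ be the sum of the squared lengths of all other steps taken by $\mathbf W$, $\mathbf b$ and $\mathbf a$ in the two sweeps of iteration $k+1$. The measure of progress used in [1] is
$$D_k=N_k+\|s^{k+1}\|^2+\|\bar z_L^{k+1}-z_L^k\|^2+\|z_L^{k+1}-\bar z_L^{k+1}\|^2 .$$

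**Property 1 (Network Descent).** Let $E_k=F(w^k)-R(z_L^k)$ and $\mu=\min(t_-,\nu,\rho)$. For $k\ge1$,
$$E_k-E_{k+1}\ge\tfrac\mu2N_k .$$

**Property 2 (Output Descent).** Let $V_k=R(\bar z_L^k)+\frac\rho2\|r^k\|^2$. For $k\ge1$, we have $-u^k\in\partial R(z_L^k)$ and
$$V_k-V_{k+1}\ge\tfrac\rho2\|s^{k+1}\|^2,\qquad \|u^{k+1}\|\le\rho\|s^{k+1}\| .$$

So the network and the output make progress separately. Adding the two estimates gives the third property.

**Property 3 (Vanishing Steps).** We have $\sum_kD_k<\infty$ and $u^k\to0$. If $F$ is coercive on $G$, then $(w^k)$ is bounded.

**Theorem 1.** Under Assumption 2, Properties 1–3 hold for every $\rho>0$ and every $w^0$.

The proof is in Part B of the supplementary materials. The main result follows.

**Theorem 2 (Global Convergence).** Let Assumptions 1 and 2 hold, and let $\rho>0$ and $w^0$ be arbitrary. Every limit point $w^*$ of $(w^k)$ satisfies $z_L^*=W_L^*a_{L-1}^*+b_L^*$ and
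$$0\in\partial L_\rho(w^*),$$
both jointly and in each block. Moreover, $u^*=0$ and the primal part of $w^*$ is a global minimizer of Problem 1. If $F$ is coercive on $G$, a limit point exists.

*Proof.* The last claim follows from Property 3. Let $w^k\to w^*$ along a subsequence, and take all limits along it. By Property 3, $\bar W_l^{k+1}\to W_l^*$, and both $\bar a_l^k$ and $\bar a_l^{k+1}$ tend to $a_l^*$. In particular, the arrays $\theta$ in the backward sweep of iteration $k+1$ stay bounded. We show that $w^*$ minimizes each term of $F$.

*The loss.* Since the whole sequence $u^k$ tends to zero, so does $r^k$. Hence $u^*=0$ and $w^*$ is feasible. From $-u^k\in\partial R(z_L^k)$ we get $0\in\partial R(z_L^*)$.

*The regularizers.* The value $\bar W_l^{k+1}$ is computed just after $e_l$ is reset, when $\nabla_{W_l}S=-\nu_le_la_{l-1}^T=0$. So (3) reads
$$\theta\circ(W_l^k-\bar W_l^{k+1})\in\partial\Omega_l(\bar W_l^{k+1}).$$
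In the limit, $0\in\partial\Omega_l(W_l^*)$.

*The activation penalties.* When $\bar a_l^{k+1}$ is computed, only $W_{l+1}$ has moved since $e_{l+1}$ was reset. At that moment $e_{l+1}=(W_{l+1}^k-\bar W_{l+1}^{k+1})a_l^k$, which tends to zero. Now (3) reads
$$\theta\circ(a_l^k-\bar a_l^{k+1})=\nu\big(a_l^k-f_l(z_l^k)\big)-\nu_{l+1}(\bar W_{l+1}^{k+1})^Te_{l+1}.$$
In the limit, $a_l^*=f_l(z_l^*)$.

*The affine penalties.* For $l<L$, the updates give
$$z_l^k\in\Pi_l(p_l^k,\bar a_l^k),\qquad \bar z_l^{k+1}\in\Pi_l(p_l^k,\bar a_l^{k+1}),\qquad \bar z_l^{k+1}-p_l^k=\bar b_l^{k+1}-b_l^k\to0 .$$
So $z_l^*$ and $p_l^*$ both lie in $\Pi_l(p_l^*,f_l(z_l^*))$. Under Assumption 1 this forces $z_l^*=p_l^*$, by Lemma 1 in the supplementary materials.

Thus $R$ and every $\Omega_l$ are minimal at $w^*$, and $S(w^*)=0$. This proves global optimality. By (1), it also gives
$$L_\rho(w)\ge L_\rho(w^*)-\frac{\|u-u^*\|^2}{2\rho}\quad\text{for all }w .$$
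Hence $0\in\partial L_\rho(w^*)$. Restricting the inequality to one block gives the blockwise conditions. ∎

**Theorem 3 (Convergence Rate).** Under Assumption 2, for every $\rho>0$ and every $w^0$, the sequence $c_k=\min_{0\le i\le k}D_i$ is $o(1/k)$.

*Proof.* By Property 3, $\frac k2c_k\le\sum_{k/2\le i\le k}D_i\to0$. ∎

The hypotheses of [1] imply ours, so Theorems 2 and 3 contain [1, Theorems 2 and 3].

## 5 Scope of the Results

**Shared intercepts:** In Problem 1, as in the theorem of [1], each entry of $z_l$ has its own intercept. This is what makes limit points globally optimal and $\rho$ unrestricted. When many samples share one intercept, the update resets only their mean residual, and we claim neither improvement. Part C of the supplementary materials proves the original guarantee for that variant as well. It is not needed for Theorems 1–3.

**The original hypotheses:** Two assumptions of [1] are more restrictive than they appear.

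- Case (i) of Assumption 1 fails for ReLU. The set $\Pi_l(1-\sqrt2,1)$ contains both $1-\sqrt2$ and $1-1/\sqrt2$, whereas (i) forces uniqueness by Lemma 1.
- Coercivity fails whenever $L\ge2$. Take all $W_l=0$, $z_l=b_l$ and $a_l=f_l(z_l)$, with $b_L=0$. Then $F$ stays constant on these feasible points as $\|b_1\|\to\infty$.

Our proofs exploit neither fact. The rate and the description of limit points hold under Assumptions 1 and 2, which ordinary networks satisfy. Coercivity is used only to produce a limit point, and without it we do not claim that one exists.

## 6 Conclusion

The intercept updates of dlADMM separate the network from the output and the multiplier. Each part then descends on its own, and a limit point minimizes every term of the objective. This proves the convergence theorem of Wang, Li and Zhao, with its rate, without a penalty threshold, a smooth loss or a subgradient bound.

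## References

[1] J. Wang, H. Li, and L. Zhao, "A convergent ADMM framework for efficient neural network training," arXiv:2112.11619, 2021.

[2] J. Wang, F. Yu, X. Chen, and L. Zhao, "ADMM for efficient deep learning with global convergence," in *KDD*, 2019.

[3] G. Taylor, R. Burmeister, Z. Xu, B. Singh, A. Patel, and T. Goldstein, "Training neural networks without gradients: A scalable ADMM approach," in *ICML*, 2016.

[4] J. Wang, Z. Chai, Y. Cheng, and L. Zhao, "Toward model parallelism for deep neural network based on gradient-free ADMM framework," in *ICDM*, 2020.

[5] Z. Ebrahimi, G. Batista, and M. Deghat, "AA-DLADMM: An accelerated ADMM-based framework for training deep neural networks," arXiv:2401.03619, 2024.

[6] J. Zeng, T. T.-K. Lau, S. Lin, and Y. Yao, "Global convergence of block coordinate descent in deep learning," in *ICML*, 2019.

[7] M. Hong, Z.-Q. Luo, and M. Razaviyayn, "Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems," *SIAM J. Optim.*, vol. 26, 2016.

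[8] Y. Wang, W. Yin, and J. Zeng, "Global convergence of ADMM in nonconvex nonsmooth optimization," *J. Sci. Comput.*, vol. 78, 2019.

[9] W. Gao, D. Goldfarb, and F. E. Curtis, "ADMM for multiaffine constrained optimization," arXiv:1802.09592, 2018.

[10] L. T. K. Hien and D. Papadimitriou, "Multiblock ADMM for nonsmooth nonconvex optimization with nonlinear coupling constraints," arXiv:2201.07657, 2022.

[11] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, vol. 2, 2009.

[12] R. T. Rockafellar, "Monotone operators and the proximal point algorithm," *SIAM J. Control Optim.*, vol. 14, 1976.

[13] W. Deng, M.-J. Lai, Z. Peng, and W. Yin, "Parallel multi-block ADMM with $o(1/k)$ convergence," *J. Sci. Comput.*, vol. 71, 2017.

[14] L. Chen, D. Sun, and K.-C. Toh, "An efficient inexact symmetric Gauss–Seidel based majorized ADMM for high-dimensional convex composite conic programming," arXiv:1506.00741, 2015.

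[15] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Springer, 1998.

[16] M. Razaviyayn, M. Hong, and Z.-Q. Luo, "A unified convergence analysis of block successive minimization methods for nonsmooth optimization," *SIAM J. Optim.*, vol. 23, 2013.

## Supplementary Materials

### A. Lemma for the Hidden Subproblem

**Lemma 1.** Under Assumption 1, if $z$ and $p$ both lie in $\Pi_l(p,f_l(z))$, then $z=p$. In case (i), every set $\Pi_l(p,a)$ is a single point.

*Proof.* (i) Let $\zeta\in\Pi_l(p,a)$ and $d=\zeta-h_l(p,a)$. For $t>0$, put $\zeta_t=h_l(p+td,a)$. Compare $\zeta$ with $\zeta_t$ in each of their two minimization problems and add the inequalities. This gives $\langle\zeta_t-\zeta,d\rangle\ge0$. Letting $t\to0$ gives $-\|d\|^2\ge0$, so $\zeta=h_l(p,a)$.

(ii) Let $K$ be a Lipschitz constant of $f_l$ near $z$. The objective defining $\Pi_l(p,f_l(z))$ equals $\|z-p\|^2$ at $z$. For small $t>0$, its value at $z+t(p-z)$ is at most $\big((1-t)^2+K^2t^2\big)\|z-p\|^2$. This is smaller unless $z=p$. ∎

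### B. Proof of Theorem 1

**Property 1.** The number $E_k$ is the value of $E$ just after $b_L^k$ is computed, since $e_L=0$ then. The next four updates produce $z_L^k$, $u^k$, $\bar z_L^{k+1}$ and $\bar b_L^{k+1}$. They affect $E$ only through $e_L$, and the last one resets $e_L$. Together they leave $E$ unchanged.

Consider the remaining updates, up to and including $b_L^{k+1}$. An update of $z_l$ with $l<L$ does not increase $E$. An update of $b_l$ has step $e_l$ and lowers $E$ by $\frac{\nu_l}2\|e_l\|^2$. For an update of $W_l$ or $a_l$, (3) gives
$$\Omega(v^+)\le\Omega(v)-\langle\nabla S(v),v^+-v\rangle-\|v^+-v\|_\theta^2 .$$
Adding (4) shows that $E$ falls by at least $\frac12\|v^+-v\|_\theta^2$. Summing over these updates proves Property 1.

**Property 2.** Write $z$ for $z_L$. The value $z^k$ is computed just after a reset, so this update leaves $e_L=z^k-\bar z^k$. By definition, the same residual is $r^k+u^{k-1}/\rho=u^k/\rho$. With (2),
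$$u^k/\rho=z^k-\bar z^k,\qquad -u^k\in\partial R(z^k).\tag{5}$$
The dual update adds $r^k$ to $e_L$, and the next update adds $\bar z^{k+1}-z^k$. The resulting residual is the intercept step $s^{k+1}$. So, with $\delta=\bar z^{k+1}-\bar z^k$,
$$s^{k+1}=\delta+r^k,\qquad -\rho s^{k+1}\in\partial R(\bar z^{k+1}).\tag{6}$$
By (6) and convexity,
$$R(\bar z^k)-R(\bar z^{k+1})\ge\rho\langle s^{k+1},\delta\rangle=\frac\rho2\big(\|s^{k+1}\|^2+\|\delta\|^2-\|r^k\|^2\big).$$
By (5), $\delta=(z^{k+1}-z^k)-r^{k+1}$, and monotonicity of $\partial R$ gives $\langle z^{k+1}-z^k,r^{k+1}\rangle\le0$. Hence $\|\delta\|\ge\|r^{k+1}\|$, which proves the descent of $V_k$.

Monotonicity at the points $z^{k+1}$ and $\bar z^{k+1}$ gives $\langle\rho s^{k+1}-u^{k+1},u^{k+1}\rangle\ge0$. Hence $\|u^{k+1}\|\le\rho\|s^{k+1}\|$.

**Property 3.** Obtain $\hat w^k$ from $w^k$ by replacing $z^k$ with $\bar z^k$ and $b_L^k$ with $b_L^k-u^{k-1}/\rho$. This point is feasible, because $e_L=0$ just after $b_L^k$ is computed. Therefore
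$$\inf_GF\le F(\hat w^k)=E_k+R(\bar z^k)\le E_k+V_k\le E_1+V_1 .\tag{7}$$
Summing Properties 1 and 2 now gives $\sum_k(N_k+\|s^{k+1}\|^2)<\infty$. So $u^k$ is square-summable, and hence so is $r^k$. By (5) and (6), the two remaining steps in $D_k$ are
$$\bar z^{k+1}-z^k=s^{k+1}-r^k-u^k/\rho,\qquad z^{k+1}-\bar z^{k+1}=u^{k+1}/\rho .$$
Thus $\sum_kD_k<\infty$. If $F$ is coercive on $G$, then (7) bounds the primal part of $\hat w^k$. Since $u^k\to0$ and $w^k-\hat w^k\to0$, the sequence $(w^k)$ is bounded. ∎

### C. Extension to Shared Intercepts

Let $a_l$, $z_l$ and $u$ have $M$ columns, one per sample, and let $f_l$ act on each column. Put $p_l=W_la_{l-1}+b_l\mathbf 1^T$, and let each intercept update be an exact minimization. For this variant we follow the descent scheme of [7], [8] and the limit argument of [16].

**Theorem 4.** In this setting, suppose that Assumption 2 holds, $\nabla R$ is $H$-Lipschitz, and $\rho>2H$. Then $c_k=o(1/k)$, and $(w^k)$ is bounded if $F$ is coercive on $G$. A limit point is critical whenever the hidden subproblems at that point have unique solutions. Under Assumption 1(i), this holds at every limit point.

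*Proof.* View $L_\rho$ as a function of the block being updated. Each primal update $v\to v^+$ satisfies, for all $\xi$,
$$L_\rho(v^+)+\tfrac12\|\xi-v^+\|_\theta^2\le L_\rho(\xi)+\tfrac12\|\xi-v\|_\theta^2 .\tag{8}$$
For $z_l$ with $l<L$, take $\theta=0$. For $z_L$ and $b_l$, use strong convexity, with $\theta=\rho$ and $\theta=M\nu_l$ respectively. For $W_l$ and $a_l$, combine (4), the strong convexity of $Q+\Omega$, and the bound $Q(\xi)\le S(\xi)+\frac12\|\xi-v\|_\theta^2$.

For $k\ge1$, (2) gives $u^k=-\nabla R(z_L^k)$. So the dual update raises $L_\rho$ by
$$\frac1\rho\|u^{k+1}-u^k\|^2\le\frac{2H^2}\rho\big(\|\bar z_L^{k+1}-z_L^k\|^2+\|z_L^{k+1}-\bar z_L^{k+1}\|^2\big).$$
Since $2H^2/\rho<\rho/2$, summing (8) with $\xi=v$ gives $L_\rho(w^k)-L_\rho(w^{k+1})\ge CD_k$ for some constant $C>0$.

The Lipschitz condition also gives $R(p_L^k)\le R(z_L^k)+\langle u^k,r^k\rangle+\frac H2\|r^k\|^2$. So $L_\rho(w^k)$ is at least the value of $F$ at the feasible point obtained by replacing $z_L^k$ with $p_L^k$. Hence $\sum_kD_k<\infty$ and $r^k\to0$, and the rate follows as in Theorem 3. Under coercivity these feasible points are bounded, and therefore so are $z_L^k$ and $u^k$.

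Let $w^k\to w^*$ along a subsequence, with unique hidden solutions at $w^*$. For $l<L$, comparison with $\zeta=p_l^k$ shows that $\bar z_l^{k+1}$ is bounded. Its cluster points and $z_l^*$ all solve the hidden subproblem at $w^*$, so $\bar z_l^{k+1}\to z_l^*$. Thus every intermediate point of the backward sweep tends to $w^*$, and its arrays $\theta$ are bounded by some $\Theta$.

In the limit, (8) shows that moving one primal block of $w^*$ by $d$ lowers $L_\rho$ by at most $\frac\Theta2\|d\|^2$. Moving $u$ alone changes nothing, because $r^*=0$. Now $L_\rho$ is the sum of a polynomial, functions of single blocks, and the terms
$$-\nu\langle a_l-a_l^*,\,f_l(z_l)-f_l(z_l^*)\rangle .$$
These terms vanish when only one block moves, and they are $o(\|w-w^*\|)$ by continuity. So $L_\rho(w)-L_\rho(w^*)$ equals the sum of its one-block increments up to $o(\|w-w^*\|)$. Hence $0\in\partial L_\rho(w^*)$.

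The last claim is Lemma 1 applied to each column. ∎
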